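# Coordinate descent for optimal family-wise error control: two square-root laws

Claude

*Autonomous unpublished manuscript*

## Abstract

The most powerful test of $K$ exchangeable hypotheses under strong family-wise error control is determined by $K$ Lagrange multipliers. The SPOT algorithm of Dubey and Huo computes them by cyclic coordinate descent. We show how far its guarantees can be made uniform, working with the exact population algorithm under the regularity assumptions of its convergence theorem.

First, fix any regular alternative density and let $K$ be large. For a number of sweeps proportional to $K$, SPOT's policy rejects all hypotheses or none, and its multipliers stay bounded away from the optimum. When $t\to\infty$ and $t/K\to0$, the dual gap after $t$ sweeps at level $\alpha$ is asymptotic to $\phi\{\Phi^{-1}(\alpha)\}/(2\sqrt t)$, whatever the density.

Second, fix $K\ge2$ and let the density vary. For $\alpha<1/4$ and any prescribed number of sweeps, the worst-case ratio of SPOT's power to the optimal power is of exact order $\sqrt\alpha$, with constants depending only on $K$. At $K=2$ and $\alpha=0.05$, SPOT's power can stay below $0.29$ for arbitrarily many sweeps while Bonferroni's exceeds $0.49$. A single sweep in the reverse order guarantees a ratio of at least $K^{-2}$.

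## 1 Introduction

A multiple test controls the family-wise error rate (FWER) at level $\alpha$ if, whichever hypotheses are true, it rejects a true one with probability at most $\alpha$. The procedures of Bonferroni, Holm (1979) and Hommel (1988) achieve this without a model for the alternative. When such a model is available, one can ask for the valid procedure of largest average power.

Rosset et al. (2022) characterised that procedure through a dual problem with one multiplier for each possible number of true nulls. Dubey and Huo (2025) computed the multipliers for $K=3$ by coordinate descent, with a linear rate conditional on a contraction hypothesis. Dubey and Huo (2026a), abbreviated DH below, extended the method to every $K$ and named it symmetric-polynomial optimal testing (SPOT). It has since been used inside a procedure for block-structured families (Dubey and Huo, 2026b).

DH prove that the exact population version of SPOT drives the dual objective to its minimum, and that the iterates eventually converge linearly under local non-degeneracy conditions. Each sweep has polynomial cost, and their scaling runs with $K\le12$ stopped after four or five sweeps. It is natural to hope for a stronger theorem: a fast rate that is uniform in $K$, or a number of sweeps that gives nearly optimal power for every regular alternative.

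General results on coordinate descent do not decide this. The method can stop at a kink of a convex function (Warga, 1963), and the related algorithm of Dykstra can stall for arbitrarily long (Bauschke et al., 2020). Sun and Ye (2021) and Kamri et al. (2025) prove worst-case lower bounds over quadratic and smooth convex objectives. Those arguments choose the objective freely. In SPOT the objective is generated by one univariate density, and the starting point is fixed at zero. We know of no earlier lower bound for this recursion.

We show that neither strengthening holds. The starting point is an exact description of the early sweeps. While the multipliers attached to small numbers of true nulls remain small, the induced policy rejects everything or nothing (Lemma 2). A sweep then removes multiplier mass from the largest null counts and spreads it over the smaller ones (Lemma 3). For a fixed density and many hypotheses, this transport can be solved asymptotically. It lasts for at least a constant times $K$ sweeps, and the dual objective $h$ satisfies

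$$
h(\lambda^t)-\min h\;\sim\;\frac{\phi\{\Phi^{-1}(\alpha)\}}{2\sqrt t}\qquad(t\to\infty,\ t/K\to0),
$$

where $\lambda^t$ is the iterate after $t$ sweeps and $\phi,\Phi$ are the standard normal density and distribution function (Theorem 1). No hard instance has to be designed: the law holds for every density covered by DH's convergence theorem, with the same constant.

For fixed $K$ we find the order of SPOT's worst-case power. After every sweep, its power is at least a $K$-dependent constant times $\sqrt\alpha$ times the optimum. No prescribed number of sweeps improves this order uniformly over regular densities (Theorem 2). Bonferroni's procedure always attains a fraction $1/K$ of the optimum, so for small $\alpha$ it has the better worst-case guarantee. Table 1 shows that the loss can be large at $\alpha=0.05$.

## 2 Problem formulation

### 2.1 Setup and notation

Let $K\ge2$ and $0<\alpha<1$. The $p$-values $u_1,\dots,u_K$ are independent. Each is uniform under its null and has density $g$, with distribution function $G$, under its alternative. We impose throughout the monotonicity condition and Assumptions 3–5 of DH.

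**Assumption 1** (Regularity). There are positive constants $c_3,c_4,c_5$ such that $c_4\le g\le c_5$ on $[0,1]$ and $g(u)-g(u')\ge c_3(u'-u)$ whenever $u<u'$.

Let $P_m$ be the law under which a uniformly chosen set of $m$ hypotheses is null. Thus $P_0$, with expectation $E_0$, is the all-alternatives law. A policy $D$, possibly randomised, selects a rejection set $R\subseteq[K]=\{1,\dots,K\}$. Its average power is $\Pi_K(D)=E_0|R|/K$. It is *valid* if it controls the FWER at level $\alpha$ under every configuration, and $\Pi_K^*$ is the largest power of a valid policy.

An event is *decreasing* if it is preserved when any $p$-value is lowered. Since $G(u)\ge u$, every symmetric decreasing event $A$ satisfies

$$
P_0(A)\ge P_1(A)\ge\dots\ge P_K(A).\tag{1}
$$

### 2.2 Likelihood ratios

Put $w_i=1/g(u_i)$, which lies between $w_-=1/c_5$ and $w_+=1/c_4$. Under $P_0$ it has mean one and variance $\sigma^2=\int_0^1 g(u)^{-1}du-1>0$. Write $w_I=\prod_{i\in I}w_i$, and let $e_m$ be the $m$th elementary symmetric polynomial. Define

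$$
L_m=\frac{dP_m}{dP_0}=\binom Km^{-1}e_m(w),\qquad
B_m(R)=\binom Km^{-1}\sum_{|I|=m,\ I\cap R\ne\emptyset}w_I .
$$

The error rate of a policy under $P_m$ is $E_0B_m(R)$. Among sets of a given size, the one containing the smallest $p$-values minimises every $B_m$.

### 2.3 Lagrangian dual and the SPOT recursion

We index multipliers by the number of true nulls, so our $\lambda_m$ is $\mu_{K-m}$ in DH. For $\lambda\in[0,\infty)^K$, the dual objective is

$$
h(\lambda)=\alpha\sum_{m=1}^K\lambda_m+E_0\max_{R\subseteq[K]}\Bigl\{\frac{|R|}K-\sum_{m=1}^K\lambda_mB_m(R)\Bigr\}.
$$

For a leading block $R$ of sorted $p$-values, the expression in braces is DH's cumulative net benefit divided by $K!\prod_ig(u_i)$. An equivalent form appears in Dubey and Huo (2026c). The induced policy $D^\lambda$ rejects the largest maximising leading block, and $F_m(\lambda)$ is its error rate under $P_m$. For every policy $D$,

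$$
h(\lambda)\ge\Pi_K(D)+\sum_m\lambda_m\{\alpha-E_0B_m(R)\},\tag{2}
$$

with equality for $D=D^\lambda$.

Throughout, SPOT means the exact population recursion of DH's Theorem 3. It starts from $\lambda^0=0$. Each sweep visits $m=K,K-1,\dots,1$ and replaces $\lambda_m$ by the smallest non-negative value at which $F_m\le\alpha$. We write $\lambda^{t,m}$ for the vector just after coordinate $m$ is updated in sweep $t$, and set $\lambda^t=\lambda^{t,1}$ and $D^t=D^{\lambda^t}$.

We use the following known facts.

**Lemma 1** (DH, Theorems 1–3 and Corollary 1). *Under Assumption 1:*

*(a) If $\lambda\le\lambda'$ componentwise, then $D^{\lambda'}$ rejects a subset of what $D^\lambda$ rejects, and $F_m(\lambda')\le F_m(\lambda)$ for all $m$.*

*(b) Each update is well defined and minimises $h$ along its coordinate. If it returns a positive value of $\lambda_m$, then $F_m=\alpha$ after the update.*

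*(c) A minimiser $\lambda^*$ of $h$ exists, and $h(\lambda^*)=\Pi_K^*$.*

Because $h(0)=1$ and $h(\lambda)\ge\alpha\sum_m\lambda_m$, every vector visited satisfies

$$
\sum_m\lambda_m\le1/\alpha.\tag{3}
$$

Evaluating $h$ at $(g(\alpha),0,\dots,0)$ gives $\Pi_K^*\le G(\alpha)$. By concavity of $G$, Bonferroni's power $G(\alpha/K)$ is therefore at least $\Pi_K^*/K$.

## 3 Main results

### 3.1 All-or-nothing policies

Put

$$
\Lambda_\lambda=\sum_m\lambda_mL_m,\qquad A(\lambda)=\{\Lambda_\lambda\le1\},\qquad \tilde F_m(\lambda)=P_m\{A(\lambda)\}.
$$

Let $m_0=\min\{K,\lceil3w_+/w_-\rceil\}$, and call $\lambda$ *light* if $\sum_{m<m_0}\lambda_mw_+^m\le1/2$. For fixed $g$, this condition involves a bounded number of coordinates as $K$ grows.

**Lemma 2.** *Under Assumption 1, if $\lambda$ is light, then $D^\lambda$ rejects every hypothesis on $A(\lambda)$ and none elsewhere. In particular, $F_m(\lambda)=\tilde F_m(\lambda)$ for all $m$.*

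Section S1.1 contains the proof. Define the *auxiliary recursion* by running SPOT with $\tilde F_m$ in place of $F_m$.

**Lemma 3** (Shape of a sweep). *Under Assumption 1, the auxiliary recursion is well defined and satisfies (3). There are integers $K=M_1\ge M_2\ge\dots\ge1$ such that, in its $t$th sweep:*

*(a) every coordinate $m>M_t$ is set to zero, and coordinate $M_t$ receives a positive value;*

*(b) every coordinate $m<M_t$ increases;*

*(c) $\tilde F_m(\lambda^{t,m})=\alpha$ for every $m\le M_t$.*

*Moreover, $\tilde F_m(\lambda^t)\le\alpha$ for all $m$. SPOT coincides with the auxiliary recursion for as long as the vectors produced by the latter are light.*

Section S1.2 contains the proof.

### 3.2 A fixed alternative and many hypotheses

Write $z=\Phi^{-1}(\alpha)$.

**Theorem 1** (Square-root law in the number of sweeps). *Fix $\alpha$ and a density $g$ satisfying Assumption 1. There are positive constants $c,C,K_0$, depending only on $\alpha$ and $g$, such that the following hold for $K\ge K_0$ and $1\le t\le cK$.*

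*(a) The policy $D^t$ is valid and rejects either all hypotheses or none.*

*(b) $\Pi_K^*-\Pi_K(D^t)\ge cK^{-1/2}$, and $\|\lambda^t-\lambda^*\|_2\ge c$ for every minimiser $\lambda^*$ of $h$.*

*(c) $ct^{-1/2}\le h(\lambda^t)-\Pi_K^*\le Ct^{-1/2}$.*

*Furthermore, if $t\to\infty$ and $t/K\to0$, then*

$$
h(\lambda^t)-\Pi_K^*\sim\frac{\phi(z)}{2\sqrt t},\qquad
\sum_{m\le x\sigma^{-1}\sqrt{K/t}}\lambda_m^t\longrightarrow\min(x,1)\quad(x\ge0).\tag{4}
$$

The proof occupies Section S1.3.

*Remark 1.* The second limit in (4) explains the delay. After $t$ sweeps, the multipliers are spread almost uniformly over the first $\sigma^{-1}\sqrt{K/t}$ null counts. The proof shows that an optimal vector puts mass at least $1/2$ on a bounded number of counts. SPOT needs at least a constant times $K$ sweeps to concentrate its mass to that extent.

**Corollary 1.** *In the setting of Theorem 1, there are positive constants $c',C'$, depending only on $\alpha$ and $g$, with the following properties.*

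*(a) For every sufficiently small $\varepsilon$ there is a $K$ such that $\Pi_K(D^t)<\Pi_K^*-\varepsilon$ for all $1\le t\le c'\varepsilon^{-2}$.*

*(b) For large $K$, if $h(\lambda^t)-\Pi_K^*\le C_K/t$ for all $t\ge1$, then $C_K\ge c'\sqrt K$.*

*(c) For large $K$, if $\|\lambda^t-\lambda^*\|_2\le C_K\rho_K^t$ for all $t\ge1$, where $0<\rho_K<1$, then $1-\rho_K\le C'K^{-1}\log(C_K/c')$.*

Part (a) follows from Theorem 1(b) with $K=\lfloor c^2/(2\varepsilon^2)\rfloor$. For (b) and (c), evaluate Theorem 1(c) and 1(b), respectively, at $t=\lfloor cK\rfloor$.

### 3.3 A fixed number of hypotheses and the worst alternative

For $0<a<p<1$ and small $\eta>0$, consider the density

$$
g_\eta(u)=
\begin{cases}
\dfrac pa\Bigl\{1+\eta\Bigl(1-\dfrac{2u}a\Bigr)\Bigr\},&0\le u\le a,\\[2ex]
\dfrac{1-p}{1-a}\Bigl\{1+\eta\Bigl(1-\dfrac{2(u-a)}{1-a}\Bigr)\Bigr\},&a<u\le1.
\end{cases}\tag{5}
$$

It satisfies Assumption 1 with $c_3$ proportional to $\eta$, and with $c_4,c_5$ independent of $\eta$. At $\eta=0$ it is the density of the randomised $p$-value of a binary observation, with success probability $a$ under the null and $p$ under the alternative. Let $J$ count the $p$-values in $[0,a]$. The law of $J$ under each $P_m$ does not depend on $\eta$.

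**Proposition 1** (Stalling). *Suppose that*

$$
P_1(J\ge2)<\alpha<1-(1-a)^K.\tag{6}
$$

*There is $c>0$ such that, for all small $\eta$ and all $1\le t\le c/\eta$, the policy $D^t$ computed for $g_\eta$ is valid and*

$$
\Pi_K(D^t)=P_0(J\ge2)+\frac{\alpha-P_1(J\ge2)}{\ell_1}+O(\eta),\qquad
\ell_1=\frac1K\Bigl\{\frac ap+(K-1)\frac{1-a}{1-p}\Bigr\}.\tag{7}
$$

*Also $\|\lambda^t-\lambda^{t-1}\|_2=O(\eta)$ for $2\le t\le c/\eta$. The constants depend only on $K,\alpha,a,p$.*

Section S1.4 contains the proof. The next theorem shows that these examples give the worst possible order in $\alpha$.

**Theorem 2** (Square-root law in the level). *Let $K\ge2$ and $c_K=\{4^{K+2}K^4(K+1)\}^{-1}$.*

*(a) For every $\alpha$ and every $g$ satisfying Assumption 1, the policy $D^1$ is valid, and for every $t\ge1$,*

$$
\Pi_K(D^t)\ge c_K\max\{\alpha,G(\alpha)^2\}\ge c_K\sqrt\alpha\,\Pi_K^*.
$$

*(b) For every $\alpha<1/4$ and every $T\ge1$, there is a $g$ satisfying Assumption 1 for which $\Pi_K(D^t)\le5\alpha/2$ for all $1\le t\le T$, while Bonferroni's procedure has power at least $\sqrt\alpha/(2K)$.*

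*Consequently, for every $\alpha<1/4$ and every $T\ge1$,*

$$
c_K\sqrt\alpha\ \le\ \inf_g\ \max_{1\le t\le T}\frac{\Pi_K(D^t)}{\Pi_K^*}\ \le\ 5K\sqrt\alpha,
$$

*where the infimum is over densities satisfying Assumption 1.*

Section S1.5 contains the proof.

*Remark 2.* One of DH's stopping safeguards is a small change between successive iterates. In Proposition 1 that condition is met at the second sweep once $\eta$ is small, although the policy may be far from optimal. The quantity $\sum_m\lambda_m\{\alpha-F_m(\lambda)\}$ does reveal the failure, because by (2) it is an upper bound on $\Pi_K^*-\Pi_K(D^\lambda)$.

### 3.4 The order of the updates

The factor $\sqrt\alpha$ can be avoided by changing the order of the sweep.

**Proposition 2.** *Under Assumption 1, one sweep from zero in the order $m=1,\dots,K$ yields a valid policy with power at least $G(\alpha)/K^2\ge\Pi_K^*/K^2$.*

Section S1.6 contains the proof.

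## 4 Numerical illustration

Table 1 evaluates (7) for parameters satisfying (6). As $\eta\to0$, Bonferroni's power in these examples tends to $p\alpha/(Ka)$. Both columns come from closed formulae, without simulation.

**Table 1.** Average power under (5) after any fixed number of sweeps, in the limit $\eta\to0$.

| $K$ | $\alpha$ | $a$ | $p$ | SPOT | Bonferroni |
|---|---|---|---|---|---|
| 2 | 0.05 | 0.0254 | 0.50 | 0.287 | 0.492 |
| 3 | 0.05 | 0.0170 | 0.20 | 0.109 | 0.196 |
| 5 | 0.05 | 0.0103 | 0.09 | 0.072 | 0.087 |
| 2 | 0.01 | 0.00502 | 0.15 | 0.038 | 0.149 |
| 2 | 0.001 | 0.000501 | 0.04 | 0.0035 | 0.0399 |

The first row shows the mechanism. When exactly one $p$-value is below $a$, Bonferroni's procedure almost always rejects that hypothesis alone. SPOT's first update commits it to rejecting both or neither. To respect the constraint with one true null, it must then reject neither most of the time. Each later sweep moves the multipliers by only $O(\eta)$.

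## 5 Discussion

### 5.1 Summary of contributions

Under Assumption 1, population SPOT converges for every fixed problem, but two natural uniform versions of this statement fail. For each fixed alternative, no dual convergence rate faster than $t^{-1/2}$ holds uniformly in $K$. For each fixed $K$, no prescribed number of sweeps improves on the order $\sqrt\alpha$ of the worst-case relative power that the first sweep already guarantees.

### 5.2 Limitations

The lower bounds concern the exact recursion with its published order and starting point. We have not analysed the Monte Carlo implementation, and the results do not affect the optimality of the limiting policy.

The constants in Theorem 1 deteriorate when $c_5/c_4$ is large, as it is for DH's truncated normal model. The theorem therefore does not conflict with their runs at $K\le12$. Its power loss is also small in absolute terms. The proof shows that $\Pi_K^*=\alpha+O(K^{-1/2})$, so the loss is a fixed fraction of the gain over ignoring the data. We do not determine the convergence rate after $cK$ sweeps.

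Theorem 2 is sharp in $\alpha$, but we do not claim sharpness in $K$. Its examples have a jump, which Assumption 1 permits, and their constant $c_3$ decreases as $T$ grows.

### 5.3 Extensions

Proposition 2 suggests sweeping in the reverse order. Whether that order, or a random one, also avoids the delay in Theorem 1 remains open. So does the validity of (4) for unbounded densities, to which Lemma 2 does not apply.

## References

Bauschke, H. H., Burachik, R. S., Herman, D. B. and Kaya, C. Y. (2020). On Dykstra's algorithm: finite convergence, stalling, and the method of alternating projections. *Optimization Letters* 14, 1975–1987.

Dubey, P. and Huo, X. (2025). Most powerful test with exact family-wise error rate control: necessary conditions and a path to fast computing. arXiv:2512.14131.

Dubey, P. and Huo, X. (2026a). Optimal multiple testing under family-wise error control: elementary symmetric polynomials and a scalable algorithm. arXiv:2604.10986.

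Dubey, P. and Huo, X. (2026b). BOOST: power-optimal strong-FWER testing for block-structured multiplicity. arXiv:2605.27664.

Dubey, P. and Huo, X. (2026c). Federated multiple testing with quantized $p$-values under family-wise error control. arXiv:2609.19708.

Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities*, 2nd edn. Cambridge University Press.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56, 13–20.

Holm, S. (1979). A simple sequentially rejective multiple test procedure. *Scandinavian Journal of Statistics* 6, 65–70.

Hommel, G. (1988). A stagewise rejective multiple test procedure based on a modified Bonferroni test. *Biometrika* 75, 383–386.

Kamri, Y., Glineur, F., Hendrickx, J. M. and Necoara, I. (2025). On the worst-case analysis of cyclic block coordinate descent type algorithms. arXiv:2507.16675.

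Móri, T. F. and Székely, G. J. (1982). Asymptotic behaviour of symmetric polynomial statistics. *Annals of Probability* 10, 124–131.

Rosset, S., Heller, R., Painsky, A. and Aharoni, E. (2022). Optimal and maximin procedures for multiple testing problems. *Journal of the Royal Statistical Society, Series B* 84, 1105–1128.

Sun, R. and Ye, Y. (2021). Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming* 185, 487–520.

Warga, J. (1963). Minimizing certain convex functions. *Journal of the Society for Industrial and Applied Mathematics* 11, 588–593.

---

# Supplementary material

## S1 Proofs

### S1.1 Proof of Lemma 2

Let $|R|=l$ with $0<l<K$, put $\tau=l/K$, and let $w'=(w_i)_{i\notin R}$. Then $L_m-B_m(R)=e_m(w')/\binom Km$. We have

$$
\binom KmB_m(R)\ge lw_-e_{m-1}(w'),\qquad m\,e_m(w')\le(K-l)w_+e_{m-1}(w').
$$

For $m\ge3w_+/w_-$ these inequalities give

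$$
(1-\tau)B_m(R)\ge3\tau\{L_m-B_m(R)\}.
$$

The same holds for $m=K$, since the right side then vanishes. Hence it holds for all $m\ge m_0$. The sums

$$
U=\sum_{m\ge m_0}\lambda_mB_m(R),\qquad V=\sum_{m\ge m_0}\lambda_m\{L_m-B_m(R)\}
$$

therefore satisfy $(1-\tau)U\ge3\tau V$. For the remaining coordinates we use

$$
L_m-B_m(R)\le w_+^m\binom{K-l}m\Big/\binom Km\le(1-\tau)w_+^m.
$$

Suppose that $R$ maximises the net benefit. Comparison with the empty set gives $U\le\tau$. Comparison with $[K]$, together with lightness, gives $V\ge(1-\tau)/2$. Thus $\tau(1-\tau)\ge\frac32\tau(1-\tau)$, which is impossible.

Only the empty set and $[K]$ can therefore be maximisers. The latter is selected exactly when $\Lambda_\lambda\le1$. ∎

### S1.2 Proof of Lemma 3

The variable $\Lambda_\lambda-1$ is a non-zero polynomial in independent atomless variables, so it vanishes with probability zero. Thus $\tilde F_m$ is continuous. It is non-increasing in every coordinate and vanishes for large $\lambda_m$, so the updates are well defined. They minimise the convex function

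$$
\alpha\sum_m\lambda_m+E_0(1-\Lambda_\lambda)_+
$$

along each coordinate, since its partial derivatives are $\alpha-\tilde F_m$. This function equals one at zero, which gives (3).

We next show that (1) is strict when $0<P_m(A)<1$. Condition on all $p$-values except the one whose law differs between $P_{m-1}$ and $P_m$. The section of $A$ is an interval from zero to some $\tau\in[0,1]$, and

$$
P_{m-1}(A)-P_m(A)=E\{G(\tau)-\tau\}.
$$

Since $G(\tau)>\tau$ on $(0,1)$, equality would force $\tau\in\{0,1\}$ almost surely. The indicator of $A$ would then be almost everywhere independent of one coordinate. By symmetry it would be independent of all of them, and hence constant, a contradiction.

Let $M_t$ be the largest index receiving a positive value in sweep $t$. It exists because $\tilde F_1(0)=1$, and $M_1=K$. Part (a) holds by definition, and (c) holds at $m=M_t$. If (c) holds at some $m\ge2$, strictness gives $\tilde F_{m-1}(\lambda^{t,m})>\alpha$. The next update therefore increases coordinate $m-1$ and ends with $\tilde F_{m-1}=\alpha$. Induction proves (b) and (c).

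In particular $\tilde F_1(\lambda^t)=\alpha$, so (1) gives $\tilde F_m(\lambda^t)\le\alpha$ for all $m$. The next sweep leaves the coordinates above $M_t$ at zero, so $M_{t+1}\le M_t$.

Finally, suppose that an auxiliary update returns the value $s$ and a light vector. Replacing $s$ by any value in $[0,s]$ preserves lightness. By Lemma 2, $F_m=\tilde F_m$ on this segment, so SPOT also returns $s$. ∎

### S1.3 Proof of Theorem 1

In this section $K$ is sufficiently large. Constants depend only on $\alpha$, $g$ and any explicitly fixed bound. A term $o(1)$ tends to zero as $K\to\infty$, uniformly over the stated ranges. The iterates are those of the auxiliary recursion until we identify them with SPOT's.

Let $\bar w=K^{-1}\sum_iw_i=L_1$, and put

$$
\delta=\sigma/\sqrt K,\qquad x_m=m\delta,\qquad Y=\delta^{-1}\log\bar w-z.
$$

Attach to a vector $\lambda$ the weights and the function

$$
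\nu_j=\lambda_j\exp(x_jz-x_j^2/2),\qquad f_\lambda(y)=\sum_j\nu_je^{x_jy}.
$$

If $\lambda\ne0$, let $y(\lambda)$ be the unique solution of $f_\lambda(y)=1$. Finally, set

$$
v=K^{-1}\sum_i(w_i/\bar w)^2-1,\qquad\Omega=\{|v-\sigma^2|\le\delta\log K\}.
$$

#### Gaussian approximation

The log-normal behaviour of $L_m$ at $m\asymp\sqrt K$ is classical (Móri and Székely, 1982). We need a version whose error is proportional to $x_m$.

**Lemma S.1.** *Fix $\bar x$. For $0\le x_m\le\bar x$, we have $P_m(\Omega^c)\le\delta$ and*

$$
\sup_y|P_m(Y\le y)-\Phi(z+y-x_m)|\le C\delta.\tag{S1}
$$

*On $\Omega$,*

$$
|\log L_m-x_m(Y+z)+x_m^2/2|\le Cx_m\delta(1+x_m\log K).\tag{S2}
$$

*If $\lambda\ne0$ is supported on $\{j:x_j\le X\}$, where $X\le\bar x$, then*

$$
P_m\{A(\lambda)\}=\Phi\{z+y(\lambda)-x_m\}+O\{\delta(1+X\log K)\}.\tag{S3}
$$

*Proof.* Condition on the set of nulls. Under $P_m$, the variable $\bar w$ is then an average of independent bounded variables, with mean $1+x_m\delta$ and variance $\delta^2\{1+O(\delta)\}$. The Berry–Esseen theorem gives

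$$
P_m\{(\bar w-1)/\delta\le s\}=\Phi(s-x_m)+O(\delta).
$$

Passing to $\delta^{-1}\log\bar w$ replaces $s$ by $(e^{\delta s}-1)/\delta$. For $|s|\le\delta^{-1/2}$ this is $s+O(\delta s^2)$, which changes the normal probability by $O(\delta)$. Monotonicity handles the other values of $s$, proving (S1).

The means of $\bar w$ and $K^{-1}\sum_iw_i^2$ are $1+O(\delta)$ and $1+\sigma^2+O(\delta)$. Hoeffding's inequality gives $P_m(\Omega^c)\le4\exp(-c\log^2K)\le\delta$.

For (S2), use homogeneity to rescale $w$ so that $\bar w=1$. The entries remain bounded. Let $w_{-i}$ omit coordinate $i$, and put $\pi_i^j=w_ie_{j-1}(w_{-i})/e_j(w)$, with $\pi_i^0=0$. Then $\sum_i\pi_i^j=j$, and

$$
\frac{(j+1)e_{j+1}}{e_j}=K-\sum_iw_i\pi_i^j,\qquad
\pi_i^j=w_i\frac{e_{j-1}}{e_j}(1-\pi_i^{j-1}).
$$

The first expression is $K-O(j)$. For $j=O(\sqrt K)$, the second identity then gives $\pi_i^j=O(j/K)$, and hence $\pi_i^j=(jw_i/K)\{1+O(j/K)\}$. Substituting back,

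$$
\frac{L_{j+1}}{L_j}=\frac{K-j(1+v)+O(j^2/K)}{K-j}=1-\frac{jv}K+O(j^2/K^2).
$$

Summing logarithms and undoing the rescaling yields

$$
\log L_m=m\log\bar w-\frac{m(m-1)v}{2K}+O(m^3/K^2).
$$

This implies (S2) on $\Omega$.

With $\varepsilon=\delta(1+X\log K)$, it follows that $f_\lambda(Y-C\varepsilon)\le\Lambda_\lambda\le f_\lambda(Y+C\varepsilon)$ on $\Omega$. Applying (S1) proves (S3). ∎

#### The first two sweeps

Let $\nu^t$ be the weights of $\lambda^t$, and put $n_t(x)=\sum_{x_j\le x}\nu_j^t$ and $X_t=x_{M_t}$.

**Lemma S.2.** *There is a constant $\bar x$ such that $X_2\le\bar x$, and $n_1(x)\le Cx+o(1)$ for $0\le x\le\bar x$.*

*Proof. Step 1: approximation without a support restriction.* For fixed $\bar y$, we claim that

$$
\max_{1\le j\le K}\bigl|L_j-\exp\{x_j(Y+z)-x_j^2/2\}\bigr|=o(1)\quad\text{on }\Omega\cap\{|Y|\le\bar y\}.
$$

For $j\le n=\lfloor b/\delta\rfloor$, with $b$ fixed, this follows from (S2). By choosing $b$ large, we can make $L_n$ and the exponentials with $j\ge n$ as small as we wish. Maclaurin's inequality states that $L_j^{1/j}$ is non-increasing in $j$ (Hardy et al., 1952, Theorem 52). Thus $L_j\le L_n$ for $j\ge n$ once $L_n\le1$, and the claim follows.

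For vectors satisfying (3), we conclude that $\Lambda_\lambda=f_\lambda(Y)+o(1)$ on the same event. Their functions $f_\lambda$ are non-decreasing and uniformly Lipschitz on bounded intervals. Consequently, for $x_m$ in any fixed bounded range,

$$
\tilde F_m(\lambda)\ge\alpha\ \Rightarrow\ f_\lambda(x_m)\le1+o(1),\qquad
\tilde F_m(\lambda)\le\alpha\ \Rightarrow\ f_\lambda(x_m)\ge1-o(1).\tag{S4}
$$

To check the first implication, suppose that $f_\lambda(x_m)\ge1+\xi$ for a fixed $\xi>0$. Then $f_\lambda(y)\ge1+\xi/2$ for all $y\ge x_m-\xi'$, with $\xi'>0$ fixed. By (S1),

$$
\tilde F_m(\lambda)\le\Phi(z-\xi')+P_m(|Y|>\bar y)+o(1),
$$

which is below $\alpha$ for large $\bar y$ and $K$. The second implication follows by reversing the inequalities.

*Step 2: the first sweep.* The vector $\lambda^{1,m}$ consists of the coordinates $j\ge m$ of $\lambda^1$. By Lemma 3(c) and (S4),

$$
\sum_{j\ge m}\nu_j^1e^{x_jx_m}=1+o(1)\tag{S5}
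$$

for bounded $x_m$. Comparing this with the case $m=1$ gives

$$
\sum_{j<m}\nu_j^1\le f_{\lambda^1}(x_m)-f_{\lambda^1}(x_1)+o(1)\le Cx_m+o(1).
$$

This proves the bound on $n_1$ on any fixed interval.

*Step 3: the second sweep.* Apply (S5) with some $x_m\in[1,2]$. By (3), there is a constant $\bar x\ge4$ such that the terms with $x_j>\bar x$ contribute at most $1/4$. Hence

$$
\sum_{1\le x_j\le\bar x}\nu_j^1e^{2x_j}\ge1/2.
$$

Let $\lambda'$ retain the coordinates of $\lambda^1$ with $x_j\le\bar x$, and let $n$ be the first index with $x_n>\bar x$. Then $f_{\lambda'}(x_n)\ge e^2/2>2$. By (S4) and (1), $\tilde F_m(\lambda')<\alpha$ for all $m\ge n$.

When such a coordinate is visited in the second sweep, the current vector with that coordinate set to zero still dominates $\lambda'$. The update therefore returns zero, and $M_2<n$. ∎

#### The profile of the multipliers

For $t\ge2$, define

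$$
s_t=\sum_jx_j\nu_j^t,\qquad S_t=1+\sum_{r=2}^ts_r,\qquad\varepsilon_t=\delta(1+X_t\log K),
$$

and put $S_1=1$.

**Lemma S.3.** *There is $c>0$ such that, for $2\le t\le cK$, we have $S_t\asymp\sqrt t$, $s_t\asymp X_t\asymp t^{-1/2}$, and*

$$
n_t(x)=S_tx+O\bigl(x+\sqrt{t/K}\bigr)+o(1)\qquad(0\le x\le X_t).\tag{S6}
$$

*If $t\to\infty$ and $t/K\to0$, then $S_t\sim\sqrt t$, $X_t\sim1/\sqrt t$ and $s_t\sim1/(2\sqrt t)$.*

*Proof. Step 1: the change in one sweep.* For $t\ge2$ we have $\delta\le X_t\le\bar x$. Hence $\delta\le\varepsilon_t\le2X_t$ and $\varepsilon_t=o(1)$. Use Lemma S.1 with the bound $\bar x+1$. By (S3) and Lemma 3(c),

$$
y_m:=y(\lambda^{t,m})=x_m+O(\varepsilon_t)\qquad(m\le M_t).
$$

All these roots are $O(X_t)$. The equation $f_{\lambda^t}(y_1)=1$ gives

$$
n_t(X_t)=e^{O(X_t^2)}.\tag{S7}
$$

The vectors $\lambda^t$ and $\lambda^{t,m}$ differ only in the coordinates below $m$. Therefore

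$$
\sum_{j<m}(\nu_j^t-\nu_j^{t-1})e^{x_jy_m}=f_{\lambda^t}(y_m)-f_{\lambda^t}(y_1).
$$

The summands are non-negative by Lemma 3(b). Between the two roots, the derivative of $f_{\lambda^t}$ is $s_te^{O(X_t^2)}$. Thus

$$
\sum_{j<m}(\nu_j^t-\nu_j^{t-1})=e^{O(X_t^2)}s_tx_m+O(s_t\varepsilon_t)\qquad(m\le M_t).\tag{S8}
$$

We also need a bound for a single coordinate, including the top one:

$$
\nu_m^t-\nu_m^{t-1}\le Cs_t\varepsilon_t\qquad(m\le M_t).\tag{S9}
$$

Suppose that the left side is positive, and let $y'=y(\lambda^{t,m+1})$ be the root before the update. The preceding update ensured $\tilde F_{m+1}(\lambda^{t,m+1})\le\alpha$. By (S3), $y_m\le y'\le x_{m+1}+C\varepsilon_t$. Hence

$$
(\nu_m^t-\nu_m^{t-1})e^{x_my'}=f_{\lambda^{t,m}}(y')-f_{\lambda^{t,m}}(y_m)\le Cs_t\varepsilon_t,
$$

where the derivative is bounded using $\lambda^{t,m}\le\lambda^t$. This proves (S9).

*Step 2: summing the sweeps.* Put $\Delta_t=\sum_{r=2}^ts_r\varepsilon_r$. Since $M_r$ is non-increasing, (S8) and (S9) can be summed over $2\le r\le t$ at any index $m\le M_t$. Take $m=\lfloor x/\delta\rfloor$, and use Lemma S.2 and $\delta\sum_rs_r\le\Delta_t$. This gives

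$$
n_t(x)=x\sum_{r=2}^te^{O(X_r^2)}s_r+O(x+\Delta_t)+o(1)\qquad(0\le x\le X_t).\tag{S10}
$$

For $x<\delta$ the formula holds because $n_t(x)=0$.

*Step 3: orders of magnitude.* Suppose that $\Delta_t\le\xi$, for a sufficiently small constant $\xi$. By (S7), the total mass $n_t(X_t)$ lies between two positive constants. Taking $x=X_t$ in (S10), and recalling that $X_t\le\bar x$, gives

$$
X_t\le C/S_t,\qquad s_t\le CX_t.
$$

In the other direction, (S10) gives $n_t(x)\le CS_tx+C\xi+o(1)$ for all $x\ge0$. At least half of the mass therefore lies above $c/S_t$, so $s_t\ge c/S_t$.

The same bounds hold at all earlier times $r\ge2$. It follows that $S_r^2-S_{r-1}^2=s_r(S_r+S_{r-1})\asymp1$. This gives the claimed orders, and then

$$
\Delta_t\le C\delta\sqrt t+C\delta\log K\log t.\tag{S11}
$$

For $t\le cK$ with $c$ small, the right side is at most $\xi/2$. Without any hypothesis on $\Delta_t$, each increment of $\Delta_t$ is at most $C\delta\log K=o(1)$. Starting from $\Delta_1=0$, induction shows that $\Delta_t\le\xi$ throughout this range.

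Since $\sum_rX_r^2s_r=O(1)$, equations (S10) and (S11) now give (S6).

*Step 4: the constant.* Write $\zeta_r=r^{-1/2}+\sqrt{r/K}+o(1)$. By (S6) and (S7), $S_rX_r=1+O(\zeta_r)$. Also

$$
s_r=\int_0^{X_r}\{n_r(X_r)-n_r(x)\}\,dx=\tfrac12S_rX_r^2+O(\zeta_rX_r).
$$

Thus $S_rs_r=\frac12+O(\zeta_r)$, and

$$
S_r^2-S_{r-1}^2=2S_rs_r-s_r^2=1+O(\zeta_r).
$$

If $t\to\infty$ and $t/K\to0$, summation gives $S_t^2\sim t$. The limits for $X_t$ and $s_t$ follow. ∎

#### Completion of the proof

*Part (a).* Lemmas S.2 and S.3 show that, for each fixed $m$,

$$
\sum_{j<m}\lambda_j^t\le Cm\sqrt{t/K}+o(1)\qquad(1\le t\le cK).\tag{S12}
$$

Every coordinate of an intermediate vector in sweep $t$ comes from $\lambda^t$ or $\lambda^{t-1}$. Since $m_0$ is constant for large $K$, reducing $c$ makes all these vectors light. Lemmas 2 and 3 identify the auxiliary recursion with SPOT and prove (a).

*Part (c) and the limits.* For $t\ge2$, we have $y(\lambda^t)=O(\varepsilon_t)$. By (S3),

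$$
P_m\{A(\lambda^t)\}=\Phi(z-x_m)+O(\varepsilon_t)\qquad(0\le m\le M_t).
$$

The equality case of (2), together with (3), gives

$$
h(\lambda^t)-\alpha=\sum_m\lambda_m^t\{\Phi(z)-\Phi(z-x_m)\}+O(\varepsilon_t)
=\phi(z)s_te^{O(X_t)}+O(\varepsilon_t).\tag{S13}
$$

Rejecting everything with probability $\alpha$, independently of the data, is valid. Combining this fact with (S13) at $t=\lfloor cK\rfloor$ yields

$$
\alpha\le\Pi_K^*\le\alpha+C\delta.\tag{S14}
$$

We fix the constant in (S14) now. Later reductions of $c$ do not change it.

Since $\varepsilon_t=\delta+o(1)t^{-1/2}$ and $\delta=\sigma\sqrt{t/K}\,t^{-1/2}$, equations (S13) and (S14) prove (c) for $2\le t\le cK$ once $c$ is small enough. The case $t=1$ follows from $h(\lambda^2)\le h(\lambda^1)\le1$.

The same equations and Lemma S.3 give the first limit in (4). The second follows from (S6), because $\lambda_j^t=\nu_j^te^{O(X_t)}$.

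*Part (b): the multipliers.* Choose an event $A_0=\{Y\le y_0\}$ with $P_0(A_0)=\alpha$. By (S1), $y_0=O(\delta)$. Apply (2) at $\lambda^*$ to the policy that rejects everything on $A_0$ and nothing elsewhere. With (S14), this gives

$$
\sum_m\lambda_m^*\{\alpha-P_m(A_0)\}\le C\delta.
$$

The expression in braces is non-negative and non-decreasing in $m$. At a fixed index $m_1$, it is at least $\{\phi(z)m_1/2-C\}\delta$ by (S1). A large constant $m_1$ therefore gives $\sum_{m\ge m_1}\lambda_m^*\le1/4$.

Applying (2) to the policy that always rejects everything gives $\Pi_K^*\ge1-(1-\alpha)\sum_m\lambda_m^*$. Hence $\sum_m\lambda_m^*\ge3/4$, and so $\sum_{m<m_1}\lambda_m^*\ge1/2$. By (S12), a further reduction of $c$ ensures that $\sum_{m<m_1}\lambda_m^t\le1/4$. Thus

$$
\|\lambda^t-\lambda^*\|_2\ge\frac1{4\sqrt{m_1}}.
$$

*Part (b): the power.* We construct a better valid policy. Choose $A=\{\bar w\le r\}$ with $P_2(A)=\alpha$. By (S1), $r=1+\delta\{z+o(1)\}$. Since $L_2=\bar w^2+O(1/K)$,

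$$
d:=P_1(A)-\alpha=E_0\{(L_1-L_2)1_A\}=E_0\{(1-\bar w)1_A\}+O(\delta^2)\sim\delta\phi(z).
$$

The last step uses the central limit theorem and the bounded second moment of $(\bar w-1)/\delta$.

Fix $b>1$ with $P_0(w_1\ge b)>0$, and let $I=\{i:w_i\ge b\}$. By the law of large numbers,

$$
q:=E_0\Bigl(1_AK^{-1}\sum_{i\in I}w_i\Bigr)
$$

has a positive limit, so $0<d/q<1$. Outside $A$, reject nothing. On $A$, reject $[K]\setminus I$ with probability $d/q$, and reject everything otherwise.

This symmetric policy has error rate $P_1(A)-d=\alpha$ with one true null. With $m\ge2$ true nulls, its error rate is at most $P_m(A)\le\alpha$. It is therefore valid, and its power is at least $P_0(A)-d/b$.

The product $(r-\bar w)(1_A-1_{A(\lambda^t)})$ is non-negative, and $P_1\{A(\lambda^t)\}=\alpha$. Taking expectations gives $P_0(A)-\Pi_K(D^t)\ge d/r$. Consequently

$$
\Pi_K^*-\Pi_K(D^t)\ge d(1/r-1/b)\ge cK^{-1/2}.\qquad∎
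$$

### S1.4 Proof of Proposition 1

Let $\ell_m$ be the value of $L_m$ at the vector with one entry $a/p$ and all other entries $(1-a)/(1-p)$. Put $\Lambda^\circ_\lambda=\sum_m\lambda_m\ell_m$. Then

$$
\Lambda_\lambda\le(1-\eta)^{-K}\Lambda_\lambda^\circ\ \text{ on }\{J\ge1\},\qquad
\Lambda_\lambda\ge(1+\eta)^{-K}\Lambda_\lambda^\circ\ \text{ on }\{J\le1\}.
$$

By (1) and (6), $P_m(J\ge2)<\alpha<P_m(J\ge1)$ for every $m\ge1$. Therefore

$$
\tilde F_m(\lambda)=\alpha\quad\Longrightarrow\quad(1-\eta)^K\le\Lambda_\lambda^\circ\le(1+\eta)^K.\tag{S15}
$$

Consider the auxiliary recursion, and suppose that at the start of a sweep

$$
\sum_{m<K}\lambda_mw_+^m\le1/2.\tag{S16}
$$

Setting $\lambda_K=0$ would give $\tilde F_K=1$, so $M_t=K$. By Lemma 3(c), the conclusion of (S15) holds after every update in this sweep. Apart from the very first update of the recursion, each update thus changes its coordinate by at most

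$$
\{(1+\eta)^K-(1-\eta)^K\}/\ell_m=O(\eta).
$$

The coordinates below $K$ start at zero. By induction, (S16) holds throughout the first $c/\eta$ sweeps, for some $c>0$. It implies lightness, so these are also SPOT's iterates, and $D^t$ is valid by Lemmas 2 and 3. The bound on successive differences follows as well.

Each $L_m$ is strictly increasing in every coordinate, and $\Lambda^\circ_{\lambda^t}=1+O(\eta)$. For small $\eta$ it follows that

$$
\{J\ge2\}\subseteq A(\lambda^t)\subseteq\{J\ge1\}.
$$

The event $A(\lambda^t)\cap\{J=1\}$ therefore has $P_1$-probability $\alpha-P_1(J\ge2)$. On it, $dP_1/dP_0=\ell_1\{1+O(\eta)\}$. This proves (7). ∎

### S1.5 Proof of Theorem 2

*Part (a).* The first sweep only increases multipliers. By Lemma 1(a), each constraint remains satisfied after its own update, so $D^1$ is valid.

*Step 1: two consequences of the update rule.* Let $\mathcal E(\lambda)$ be the event that $D^\lambda$ rejects something. It occurs exactly when some non-empty $R$ satisfies $\sum_j\lambda_jB_j(R)\le|R|/K$. It is therefore symmetric and decreasing, and

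$$
K^{-1}P_0\{\mathcal E(\lambda)\}\le\Pi_K(D^\lambda)\le P_0\{\mathcal E(\lambda)\}.
$$

Fix $t$ and write $\lambda=\lambda^t$, which is non-zero because $F_1(0)=1$. Let $\lambda^{[m]}$ retain its coordinates $j\ge m$. Then $\lambda^{[m]}\le\lambda^{t,m}$, so Lemma 1 gives $F_m(\lambda^{[m]})\ge\alpha$ whenever $\lambda_m>0$. The set $R$ rejected by $D^{\lambda^{[m]}}$ satisfies $\lambda_mB_m(R)\le|R|/K$. Taking expectations,

$$
\Pi_K(D^{\lambda^{[m]}})\ge\alpha\lambda_m.\tag{S17}
$$

For the smallest $m$ with $\lambda_m>0$, we have $\lambda^{[m]}=\lambda$. By (1),

$$
P_0\{\mathcal E(\lambda)\}\ge P_m\{\mathcal E(\lambda)\}\ge F_m(\lambda)\ge\alpha.
$$

Thus $\Pi_K(D^t)\ge\alpha/K$. Put $\beta=G(\alpha)$. It remains to prove that $\Pi_K(D^t)\ge c_K\beta^2$, and we may assume $\beta^2>32\alpha$.

*Step 2: separating the small multipliers.* Let $\theta=\alpha/\beta$, so that $\theta<1/32$. The part of $[0,\alpha]$ on which $g<\beta/(2\alpha)$ has $G$-mass at most $\beta/2$. Hence $P_0(w_i\le2\theta)\ge\beta/2$. Markov's inequality gives $P_0(w_i\le2)\ge1/2$.

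Set $\kappa=\{2^{K+3}K^2(K+1)\}^{-1}$. Now let $m$ be the smallest index with $\lambda_m\ge\kappa/\theta$, or $m=K+1$ if there is none. Suppose that all entries of $w$ are at most $2$, and that those in $R$ are at most $4K\theta$. Then

$$
\sum_{j<m}\lambda_jB_j(R)\le\frac\kappa\theta\sum_{j=1}^K4K\theta\,2^{j-1}\le\frac1{2K(K+1)}.\tag{S18}
$$

If $m=K+1$, then $\mathcal E(\lambda)$ contains the event that $w_1\le2\theta$ and all other entries are at most $2$. Its probability is at least $2^{-K}\beta$, which suffices. If $m=1$, then (S17) gives $\Pi_K(D^t)\ge\kappa\beta$, which also suffices. Assume from now on that $2\le m\le K$.

*Step 3: resampling one coordinate.* Harris's (1960) inequality states that two decreasing events in independent coordinates are non-negatively correlated. Together with (S17), it gives

$$
P_0\bigl\{\mathcal E(\lambda^{[m]}),\ \max_iw_i\le2\bigr\}\ge2^{-K}\kappa\beta.
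$$

By symmetry, requiring in addition that $w_K=\max_iw_i$ retains at least a fraction $1/K$ of this probability. Form $w'$ by replacing $w_K$ with an independent copy $w_K'$, and require also that $w_K'\le2\theta$. All these requirements hold with probability at least $2^{-K-1}\kappa\beta^2/K$.

We show that they imply $w'\in\mathcal E(\lambda)$. Write $U(R;w)=\sum_{j\ge m}\lambda_jB_j(R;w)$, displaying the dependence on $w$. Choose a non-empty $R$ with $U(R;w)\le|R|/K$. By (S18), it is enough to find a non-empty $R'$ whose entries in $w'$ are at most $4K\theta$ and for which

$$
U(R';w')\le\frac{|R'|}K-\frac1{2K(K+1)}.\tag{S19}
$$

There are three cases.

(i) Suppose that $w_K\le4\theta$, and take $R'=[K]$. Every entry of $w'$ is at most $4\theta<1$, and every monomial in $U$ has degree at least two. By (3),

$$
U(R';w')\le(4\theta)^2/\alpha=16\alpha/\beta^2<1/2.
$$

(ii) Suppose that $w_i>4K\theta$ for some $i\in R$, and take $R'=\{K\}$. Since $w_K$ is maximal, $e_{j-1}(w_{-K})\le e_{j-1}(w_{-i})$. Thus

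$$
U(R';w')\le(w_K'/w_i)\,U(\{i\};w)\le\frac1{2K}.
$$

(iii) Otherwise $w_K'\le w_K/2$, and all entries in $R$ are at most $4K\theta$. Take $R'=R$. Consider an index set $I$ of size $j\ge2$ that meets $R$ and omits $K$. Keep one member of $I\cap R$, and exchange another member of $I$ for $K$. The new set still meets $R$, and its monomial is at least $w_I$. Each new set arises from at most $K$ sets $I$. The monomials containing $w_K$ therefore contribute at least a fraction $1/(K+1)$ of $U(R;w)$. Hence

$$
U(R;w')\le\Bigl\{1-\frac1{2(K+1)}\Bigr\}\frac{|R|}K.
$$

In each case (S19) holds. Since $w'$ has the same law as $w$,

$$
\Pi_K(D^t)\ge2^{-K-1}\kappa\beta^2/K^2=c_K\beta^2.
$$

The second inequality in (a) follows from $\max(\alpha,\beta^2)\ge\sqrt\alpha\,\beta$ and $\Pi_K^*\le\beta$.

*Part (b).* In (5), take $a=2\alpha/K$ and $p=\sqrt\alpha/K$. For $\alpha<1/4$ we have $a<p$, and

$$
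P_1(J\ge2)\le P_0(J\ge2)\le K^2p^2/2=\alpha/2,\qquad 1-(1-a)^K\ge1-e^{-2\alpha}>\alpha.
$$

Thus (6) holds. Since $\ell_1>1/2$, the limit in (7) is strictly below $5\alpha/2$. Proposition 1 gives the required bound for all $t\le T$ when $\eta$ is small enough.

By concavity of $G$, Bonferroni's power is $G(a/2)\ge p/2=\sqrt\alpha/(2K)$. As that procedure is valid, $\Pi_K^*$ is at least this large. The final display of the theorem follows from (a) and (b). ∎

### S1.6 Proof of Proposition 2

When only $\lambda_1$ is positive, the induced policy rejects hypothesis $i$ exactly when $g(u_i)\ge\lambda_1$. After the first update, it therefore rejects the $p$-values at most $\alpha$, up to a null set. Later updates only increase multipliers. By Lemma 1(a), the final policy $D^\lambda$ is valid and almost surely rejects no $p$-value above $\alpha$.

Let $m$ be the last coordinate to receive a positive value, so that $F_m(\lambda)=\alpha$. When the true nulls are $1,\dots,m$, symmetry shows that hypothesis $1$ is rejected with probability at least $\alpha/m$. The decreasing event

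$$
A=\mathcal E(\lambda)\cap\{u_1\le\alpha\}
$$

has at least this probability. It still does when hypotheses $2,\dots,m$ are changed to alternatives.

Given $u_2,\dots,u_K$, the section of $A$ is an interval from zero to some $\tau\le\alpha$. We have just shown that $E_0\tau\ge\alpha/m$. Concavity of $G$ gives

$$
P_0(A)=E_0G(\tau)\ge\frac{G(\alpha)}\alpha E_0\tau\ge\frac{G(\alpha)}K.
$$

At least one hypothesis is rejected on $A$, so $\Pi_K(D^\lambda)\ge G(\alpha)/K^2$. ∎
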